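# HOW MANY GMRES STEPS CAN THE SYMMETRIC PART FORCE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nachtigal, Reddy, and Trefethen showed by examples that GMRES may converge quickly although the symmetric (Hermitian) part $M$ of the matrix is badly behaved. Is this possible for every $M$, and how quickly? Both questions are answered here, in exact arithmetic. Every Hermitian $M$, of any order, is the symmetric part of a complex matrix of comparable norm for which $\|r_n\|\le 2^{-n(n+1)/2}\|r_0\|$ for all $n$ and all $r_0$, provided $M\neq0$. The exponent is optimal: for each $n$ there is an $M$ of norm at most 1 such that *every* nonsingular $A$ with that symmetric part has an $r_0$ with $\|r_n\|\ge(c/\|A\|)^n2^{-n^2/2}\|r_0\|$. Thus if $\|M\|\le1$ and $\|A\|\le T$ for a fixed $T\ge4$, the number of steps that a symmetric part can force at tolerance $\varepsilon$ is $\sqrt{2\log_2(1/\varepsilon)}+O(1)$. The leading term is the same for random $r_0$, and the order of growth is the same for real matrices of even order. For exact termination in dimension $N$ the number is $\lfloor\log_2N\rfloor+1$.

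**Key words.** GMRES, symmetric part, superlinear convergence, lower bound, nonnormal matrix, Bode integral

**AMS subject classifications.** 65F10, 15A29

## 1. Introduction

Many convergence theorems for iterative methods applied to a nonsymmetric system

$$Ax=b,\qquad A\in\mathbb C^{N\times N},\tag{1.1}$$

begin with a hypothesis on the symmetric part $M=\frac12(A+A^*)$. Nachtigal, Reddy, and Trefethen [14, § 6] argued that $M$ is a poor predictor of performance. Their evidence includes three matrices for which $M$ is not definite and GMRES [15] nevertheless finishes in two steps. In all three, the spectrum of $M$ is symmetric about a point.

How far does their observation extend? Call $A$ a *completion* of $M$ if its symmetric part is $M$. Does every $M$ have a completion on which GMRES is fast? Or are there symmetric parts that slow GMRES down whatever skew part is added?

The literature addresses somewhat different questions. The bound of Eisenstat, Elman, and Schultz [9] and its successors [2], [7] are upper bounds on the residual, and examples show that they can be pessimistic [10]. The complexity lower bounds of [4] and [8] find *some* hard matrix in a class, whereas we need *every* completion to be hard. The eigenvalues that a completion can have are classical [1], [13], and they can all be made equal. But eigenvalues do not control GMRES [11], and we shall see that making them equal can be the worst possible choice. We know of no earlier dimension-independent superlinear bound valid for every $M$, nor of a matching lower bound.

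Table 1 lists the answers. Exact termination (§ 2) is elementary and is close to a theorem of Choi and Wu [6]. The main results concern convergence to a tolerance. The upper bound (§ 3) rests on a way of halving the spread of a Hermitian matrix. The lower bound (§ 5) rests on an inequality (§ 4) which shows, in effect, that no polynomial can do better than halving.

TABLE 1. *Steps needed for the worst $M$, its best completion $A$, and the worst $r_0$. Except in the first row, $N$ is unrestricted, $\|M\|\le1$, and $\|A\|\le T$ with $T\ge4$ fixed.*

| Problem | Number of steps | Source |
|---|---|---|
| GMRES, exact termination | $\lfloor\log_2N\rfloor+1$ | Theorem 1 |
| GMRES, tolerance $\varepsilon$ | $\sqrt{2\log_2(1/\varepsilon)}+O(1)$ | Theorems 2, 4 |
| the same, $M$ and $A$ real, $N$ even, $T\ge63$ | $\Theta(\sqrt{\log(1/\varepsilon)})$ | Theorems 3, 4 |
| the same, $A$ complex and normal | $\Omega(\log(1/\varepsilon))$ | § 6 |
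| CG on the normal equations (CGN) | 1 | § 6 |

Arithmetic is exact throughout. Our constructions change the matrix and use its eigenvectors, so they are not methods for solving (1.1). Their purpose is to determine what can be deduced from $M$.

The notation is as follows:

- $\|\cdot\|$ is the 2-norm, and $\operatorname{Re}B=\frac12(B+B^*)$;
- $M_V$ is the compression of $M$ to a subspace $V$;
- the *spread* of $M$ is $\lambda_{\max}(M)-\lambda_{\min}(M)$, taken as 0 on the zero space;
- $r_n$ is the $n$th GMRES residual, so that

$$\|r_n\|=\min\{\|p(A)r_0\|:\ \deg p\le n,\ p(0)=1\}.\tag{1.2}$$

## 2. Exact termination

A *scalar splitting* of $M$ is an orthogonal decomposition $\mathbb C^N=S_1\oplus\cdots\oplus S_k$ into nonzero subspaces with $M_{S_j}=c_jI$. Given one, define the *triangular completion* $A_0$ by keeping the diagonal blocks of $M$, doubling the blocks below the diagonal, and deleting those above. The subspaces $V_j=S_j\oplus\cdots\oplus S_k$ are invariant under $A_0$, and

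$$(A_0-c_jI)V_j\subseteq V_{j+1},\qquad V_{k+1}=\{0\}.\tag{2.1}$$

Hence the minimal polynomial of $A_0$ has degree at most $k$.

Conversely, suppose a completion satisfies $\prod_{j=1}^k(A-z_jI)=0$. Put $V_1=\mathbb C^N$, $V_{j+1}=(A-z_jI)V_j$, and $S_j=V_j\ominus V_{j+1}$. Then $A_{S_j}=z_jI$, so the nonzero $S_j$ form a scalar splitting with $c_j=\operatorname{Re}z_j$. The least degree of a minimal polynomial among all completions is therefore the least number of parts in a scalar splitting.

Splittings can be built from a familiar plane rotation. Suppose two orthonormal eigenvectors of $M$ have eigenvalues $\mu\le c\le\lambda$. Their span has an orthonormal basis with Rayleigh quotients

$$c\qquad\text{and}\qquad\lambda+\mu-c.\tag{2.2}$$

If several disjoint pairs are rotated, $M$ does not couple vectors from different pairs.

Order the eigenvalues as $\lambda_1\ge\cdots\ge\lambda_N$, pair $\lambda_j$ with $\lambda_{N+1-j}$, and let $c$ be a median. The rotated vectors with Rayleigh quotient $c$, together with the middle eigenvector if $N$ is odd, span a subspace $S_1$ with $M_{S_1}=cI$. Its complement has dimension $\lfloor N/2\rfloor$. Repeating the process there gives a splitting with $\lfloor\log_2N\rfloor+1$ parts.

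If $M$ is definite, $A_0$ is nonsingular. Otherwise we use $A_0+i\tau I$ with any real $\tau\ne0$. When the spectrum is symmetric about $c$, the first complement is already scalar, which accounts for the two steps in [14].

For the lower bound we need one inequality. If $M\ge0$ and $x=\sum_{l\ge j}x_l$ with $x_l\in S_l$, then $\|M^{1/2}x\|\le\sum_{l\ge j}c_l^{1/2}\|x_l\|$. By Cauchy–Schwarz,

$$\|M_{V_j}\|\le c_j+\cdots+c_k.\tag{2.3}$$

*Example G: geometric eigenvalues.* Let $G$ be diagonal with $\lambda_j=(N+1)^{-j}$. Take any scalar splitting, ordered so that $c_1\ge\cdots\ge c_k$, and put $d_j=\dim(S_1\oplus\cdots\oplus S_j)$. Interlacing and (2.3) give $\lambda_{d_{j-1}+1}\le Nc_j$. Thus at most $d_{j-1}+1$ eigenvalues are as large as $c_j$. By the minimax theorem, at least $\dim S_j$ eigenvalues are that large. Hence $d_j\le2d_{j-1}+1$, and $N\le2^k-1$.

Some vector has the same minimal polynomial as $A$, so we reach the following conclusion.

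**THEOREM 1.** *Every Hermitian $M$ of order $N$ has a nonsingular completion for which GMRES terminates within $\lfloor\log_2N\rfloor+1$ steps for all $r_0$. It can be taken real if $M$ is real and definite. For $M=G$, every nonsingular completion has an $r_0$ that requires at least this many steps.*

Equal eigenvalues would not have achieved this. If $M$ is a projection of rank one, a completion with a single eigenvalue has $c_j=1/N$ for all $j$. Then (2.3) forces a minimal polynomial of degree $N$.

The ideas of this section have close precedents. The median compression appears in the theory of higher-rank numerical ranges [5]. Choi and Wu [6] proved that a matrix $0\le M\le I$ is a convex combination of $\lfloor\log_2N\rfloor+2$ projections and that this number is sharp. A scalar splitting also expresses such an $M$ as a positive combination of projections, and Theorem 1 should be regarded as a counterpart of their result.

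## 3. Halving the spread

To remove the dependence on $N$, we halve the spread instead of the dimension. Neither the median nor the midpoint of the spectrum always serves as $c$.

Let $M$ have spread $s>0$. The pairs of § 2 determine nested intervals $[\lambda_{N+1-j},\lambda_j]$. Starting from a median and interpolating linearly, embed them in a continuous nested family

$$I(w)=[a(w),b(w)],\qquad b(w)-a(w)=w,\qquad0\le w\le s.$$

Since $a$ is nonincreasing and $b$ is nondecreasing, the function $\sigma=a+b$ is Lipschitz with constant 1. Define

$$\alpha(w)=\sigma(w)-\min_{[w,s]}\sigma,\qquad\beta(w)=\max_{[w,s]}\sigma-\sigma(w).$$

We claim that at some $w$,

$$\alpha+\beta\le s/2,\qquad w+\min(\alpha,\beta)\le s/2.\tag{3.1}$$

If $\alpha(0)+\beta(0)\le s/2$, take $w=0$. Otherwise, since $\alpha+\beta$ is continuous and vanishes at $s$, choose $w$ with $\alpha+\beta=s/2$. On $[w,s]$ the function $\sigma$ travels first to one of its extreme values and then to the other. Hence $s-w\ge\min(\alpha,\beta)+s/2$, which proves (3.1).

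Fix this $w$. Replacing $M$ by $-M$ if necessary, assume $\alpha\le\beta$, and take $c=b(w)$. Every pair of width $w'\ge w$ encloses $c$. Rotate these pairs as in (2.2), and let $S$ be spanned by the first vector from each. Then $M_S=cI$.

The compression to $S^\perp$ is diagonal in the remaining vectors. A rotated pair contributes the eigenvalue

$$\sigma(w')-c=a(w)+\sigma(w')-\sigma(w)\in[a(w)-\alpha,\ a(w)+\beta].$$

The untouched eigenvalues lie in $[a(w),a(w)+w]$. The spread on $S^\perp$ is thus at most $\alpha+\max(\beta,w)$, which is at most $s/2$ by (3.1). If $s=0$ we take $S$ to be the whole space. This establishes the lemma on which the upper bounds depend.

**LEMMA 1.** *For every Hermitian $M$ there is a nonzero subspace $S$ such that $M_S$ is scalar and $M_{S^\perp}$ has at most half the spread of $M$. If $M$ is real, $S$ has a real basis.*

Now let the eigenvalues of $M$ lie in an interval $[a,a+s]$, $s>0$. Applying the lemma repeatedly gives a scalar splitting in which $M_{V_j}$ has spread at most $2^{1-j}s$.

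Let $Y_j$ be the block of $M$ that maps $S_j$ to $V_{j+1}$. It is unaffected by shifting $M_{V_j}$ by the midpoint of its spectrum, so $\|Y_j\|\le2^{-j}s$. The triangular completion satisfies

$$A_0|_{V_j}=M_{V_j}+\sum_{l\ge j}(Y_l-Y_l^*),\qquad\|Y_l-Y_l^*\|=\|Y_l\|.$$

Consequently $\|A_0-M\|\le s$, and for every $c$ between the extreme eigenvalues of $M_{V_j}$,

$$\|(A_0-cI)|_{V_j}\|\le2^{2-j}s.\tag{3.2}$$

By (2.1), the $j$th factor of $(A_0-c_nI)\cdots(A_0-c_1I)$, counted from the right, acts on $V_j$. For $n\le k$ the product therefore has norm at most $(4s)^n2^{-n(n+1)/2}$, and for $n=k$ it vanishes. Taking $A=A_0+i\tau I$ and the polynomial with zeros $c_j+i\tau$ in (1.2), we obtain the upper bound.

**THEOREM 2.** *Let $M$ be Hermitian with spectrum in $[a,a+s]$. Let $\tau$ be real, and suppose the segment $[a,a+s]+i\tau$ has distance $\gamma>0$ from the origin. Then $M$ has a nonsingular completion with $\|A-M\|\le s+|\tau|$ such that, for all $n$ and $r_0$,*

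$$\|r_n\|\le(4s/\gamma)^n\,2^{-n(n+1)/2}\,\|r_0\|.\tag{3.3}$$

*If $M$ is real and $\tau=0$, then $A$ is real.*

With $\tau=4s$ the first factor is at most 1. Ten steps then reduce the residual by $2^{-55}$, whatever $M$ and $N$ may be.

If $M$ is real and positive definite with condition number $\kappa$, the choice $\tau=0$ gives a real completion with positive eigenvalues. It reaches tolerance $\varepsilon$ as soon as

$$n\ge3+2\log_2\kappa+\sqrt{2\log_2(1/\varepsilon)}.$$

For $M$ itself, on the order of $\sqrt\kappa\log(1/\varepsilon)$ steps may be needed.

For indefinite $M$ one may object that a large imaginary shift moves the field of values into a half-plane that excludes the origin. A real completion is free of this objection, since its field of values contains $[\lambda_{\min}(M),\lambda_{\max}(M)]$. We construct one with the help of Example S of [14].

Let $M$ be real and $N$ even. List real orthonormal bases of $S_1,S_2,\dots$ in order, and group the vectors into consecutive pairs. Let $J$ act on each pair as $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, and set

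$$A=A_0+\omega J,\qquad\omega=30s.$$

This completion is block lower triangular with $2\times2$ diagonal blocks. The span $U_j$ of the pairs contained in $V_j$ is invariant under $A_0$ and $J$.

Put $e_j=2^{2-j}s$. For $c$ as in (3.2), the identity $J^2=-I$ gives

$$\|((A-cI)^2+\omega^2I)|_{U_j}\|\le2\omega e_j+e_j^2\le3\omega e_j.\tag{3.4}$$

The characteristic polynomial of a diagonal block within $U_j$ has the form $q(z)=(z-c)^2+\Delta$ with such a $c$. Reading off that block in (3.4) shows that $|\Delta-\omega^2|\le3\omega e_j$. Any quadratic with these two properties satisfies

$$q(0)\ge24\omega s>0,\qquad\frac{\|q(A)|_{U_j}\|}{q(0)}\le\frac{6\omega e_j}{24\omega s}=2^{-j}.\tag{3.5}$$

In particular, $A$ is nonsingular.

The space $U_j\ominus U_{j+1}$ consists of the pairs inside $S_j$, followed by at most one pair that begins in $S_j$ and ends outside it. On the former, $A$ compresses to $c_jI+\omega J$, which is annihilated by $(z-c_j)^2+\omega^2$. The latter block is annihilated by its own characteristic polynomial; if it is absent, use the first quadratic twice. Thus two quadratics obeying (3.5) together map $U_j$ into $U_{j+1}$. Multiplying over $j$ gives the real version.

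**THEOREM 3.** *Let $M$ be real symmetric of even order, with spectrum in an interval of length $s>0$. Then $M$ has a real nonsingular completion with $\|A-M\|\le31s$ such that $\|r_{4m}\|\le2^{-m(m+1)}\|r_0\|$ for all $m$ and $r_0$.*

## 4. A sum rule

Inequality (2.3) says that if $\operatorname{Re}B\ge0$, the real parts of the zeros of the minimal polynomial of $B$ add up to at least $\|\operatorname{Re}B\|$. We need a quantitative form: if the zeros of a polynomial $q$ fall short of this sum, how large must $q(B)$ be?

Let $x$ be a unit vector with $\operatorname{Re}B\ge v\,xx^*$, $v>0$. Let $q$ be monic of degree $m\ge1$, with zeros $z_j$ whose real parts $\xi_j$ are nonnegative. Fix $t>0$ with $\sum_j(\xi_j+t)\le v$. On the line $z=t+iy$ define

$$w(z)=(B^*+\bar zI)^{-1}x,\qquad\varphi(z)=w(z)^*x=x^*(B+zI)^{-1}x.$$

Since $\varphi=w^*(B^*+\bar zI)w$, we have $\operatorname{Re}\varphi\ge v|\varphi|^2$, that is,

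$$|1-2v\varphi|\le1.\tag{4.1}$$

Also, $w$ is the Fourier transform of $e^{-u(B^*+tI)}x$, $u>0$, whose norm is at most $e^{-ut}$. Plancherel's theorem gives

$$\int\|w\|^2\,dy\le\pi/t.\tag{4.2}$$

Dividing $q(B)-q(-z)I$ by $B+zI$, we may write

$$\varphi(z)=\psi(z)+\frac{w(z)^*q(B)x}{q(-z)},$$

where $\psi$ is rational with denominator $q(-z)$, and $\psi(z)=z^{-1}+O(z^{-2})$ at infinity. Hence, for some numbers $\zeta_j$,

$$\Theta(z):=1-2v\psi(z)=\prod_{j=1}^m\frac{z-\zeta_j}{z+z_j},\qquad\sum_j\zeta_j=2v-\sum_jz_j.$$

By (4.1),

$$\log|\Theta(z)|\le\frac{2v\,\|w(z)\|\,\|q(B)x\|}{|q(-z)|}.\tag{4.3}$$

We integrate (4.3) over $-Y\le y\le Y$ and let $Y\to\infty$. On the left we use $\int\frac12\log(1+h^2/y^2)\,dy=\pi|h|$ for real $h$. Translating $y$ in an individual factor does not affect the symmetric limit. The left side therefore tends to

$$\pi\sum_j\bigl(|\operatorname{Re}\zeta_j-t|-\xi_j-t\bigr)\ \ge\ 2\pi\Bigl(v-\sum_j\xi_j-mt\Bigr).\tag{4.4}$$

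On the right, Hölder's inequality and $\xi_j+t\le v$ give

$$\int\frac{dy}{|q(-z)|^2}\le\prod_j\Bigl(\int\frac{dy}{|z+z_j|^{2m}}\Bigr)^{1/m}\le\prod_j\bigl(\pi(\xi_j+t)^{1-2m}\bigr)^{1/m}\le\frac{\pi v}{\prod_j(\xi_j+t)^2}.$$

By (4.2) and Cauchy–Schwarz, the integral of the right side of (4.3) is at most $2\pi v(v/t)^{1/2}\|q(B)x\|/\prod_j(\xi_j+t)$. Comparison with (4.4) yields the inequality we want.

**LEMMA 2.** *Suppose $\|x\|=1$ and $\operatorname{Re}B\ge v\,xx^*$. Let $q$ be monic of degree $m\ge1$, with zeros of real parts $\xi_j\ge0$. If $t>0$ and $\sum_j\xi_j+mt\le v$, then*

$$\|q(B)x\|\ge\frac{v-\sum_j\xi_j-mt}{v}\Bigl(\frac tv\Bigr)^{1/2}\prod_{j=1}^m(\xi_j+t).\tag{4.5}$$

Two ingredients here are borrowed. The function $1-2v\varphi$ is a characteristic function in the manner of Livšic [12], and (4.4) is a form of Bode's sensitivity integral [3].

## 5. A symmetric part that resists every completion

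We now arrange for Lemma 2 to apply at many scales $v$ at once.

*Example H: a hierarchy of multiplicities.* Fix $n\ge1$, a number $\delta\in[1/n,1]$, and an integer $d\ge1$. Put $L=\lceil3n/\delta\rceil$. Let $H$ be diagonal with eigenvalues

$$v_\ell=(1+\delta)^{-\ell}\quad\text{of multiplicity}\quad d(n+1)^\ell,\qquad0\le\ell\le L,\tag{5.1}$$

and eigenspaces $E_\ell$. Note that $v_L\le8^{-n}$.

Let $B$ be any completion of $H$. Requiring $x,Bx,\dots,B^{n-1}x$ to be orthogonal to $E_0,\dots,E_{\ell-1}$ imposes at most $d((n+1)^\ell-1)$ linear conditions. So $E_\ell$ has a subspace $X_\ell$ of dimension $d$ on which they all hold.

For a unit vector $x\in X_\ell$ we have $H\ge v_\ell xx^*$. On the other hand, every $y\in\langle x,Bx,\dots,B^{n-1}x\rangle$ satisfies $y^*Hy\le v_\ell\|y\|^2$, and therefore

$$\|(B-zI)y\|\ge(\operatorname{Re}z-v_\ell)\|y\|.\tag{5.2}$$

Let $p$ be monic of degree $n$. We seek a level $\ell$ such that $p(B)$ is bounded below on $X_\ell$. For any vector $y$,

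$$\|(B-zI)y\|^2-\|(B+\bar zI)y\|^2=-4(\operatorname{Re}z)\,y^*Hy.$$

Reflecting a zero from the left half-plane into the right thus cannot increase $\|p(B)x\|$. We may assume that the zeros have real parts $\xi_1\ge\cdots\ge\xi_n\ge0$.

*Choice of the level.* Call a zero *low* at level $\ell$ if $\xi_j\le(1+\delta)v_\ell$, and *high* otherwise. Define the largest deficit $D$ and the tail sums $R_j$ by

$$D=\max_\ell\Bigl(v_\ell-\sum_{j\text{ low at }\ell}\xi_j\Bigr),\qquad R_j=\max(D,v_L)+\sum_{k>j}\xi_k\quad(0\le j\le n).$$

Level 0 shows that $R_0\ge1$.

Suppose $j\ge1$ and $R_j<1$. Since $R_j\ge v_L$, some level has $R_j<v_\ell\le(1+\delta)R_j$. The $j$th zero is low at that level, for otherwise $D\ge v_\ell-\sum_{k>j}\xi_k>D$. Hence $\xi_j\le(1+\delta)^2R_j$, and

$$R_{j-1}=R_j+\xi_j\le\rho R_j,\qquad\rho=2+3\delta.$$

It follows that the numbers $g_j=\rho^j\min(R_j,1)$ satisfy

$$1=g_0\le g_1\le\cdots\le g_n.\tag{5.3}$$

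In particular $R_n\ge5^{-n}>v_L$, so $D=R_n\ge5^{-n}$.

Choose a level $\ell$ at which $D$ is attained, and put $v=v_\ell$ and $t=D/(2n)$. Then $D\le v\le1$. For a unit vector $x\in X_\ell$, apply Lemma 2 to the low zeros, if there are any, and then (5.2) to each high zero. The result is

$$\|p(B)x\|\ge t^{3/2}\prod_{j=1}^nf_j,\qquad f_j=\begin{cases}\xi_j+t,&j\text{ low},\\ \xi_j-v,&j\text{ high}.\end{cases}\tag{5.4}$$

*Estimate of the product.* A high zero has $\xi_j-v\ge\xi_j/(2n)$ and $\xi_j\ge D$. Thus $f_j\ge(\xi_j+D)/(4n)$ for high and low zeros alike. Since $R_{j-1}\le n(\xi_j+D)$, we always have

$$f_j\ge\frac{R_{j-1}}{4n^2}\ge\frac{g_{j-1}\,\rho^{1-j}}{4n^2}.\tag{5.5}$$

To avoid losing the factor $4n^2$ at every index, divide the indices into three classes.

(a) *Those with $\xi_j<R_{j-1}/3$.* Here $R_j>\frac23R_{j-1}$, so $g_j\ge\frac43g_{j-1}$. By (5.3) and (5.5), the $k$th index in this class has $f_j\ge(4/3)^{k-1}\rho^{1-j}/(4n^2)$.

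(b) *The remaining indices that are high and have $\xi_j<2v$.* The first of these has $R_{j-1}\le3\xi_j<6v$, and each of them contributes more than $v$ to that tail sum. So there are at most five, and we use (5.5) for them.

(c) *All others.* These have $f_j\ge\xi_j/2\ge R_{j-1}/6\ge\rho^{1-j}/6$.

Altogether,

$$\prod_jf_j\ge\rho^{-n(n-1)/2}\;6^{-n}\,(4n^2)^{-5}\prod_{k\ge1}\min\Bigl(1,\frac{(4/3)^{k-1}}{4n^2}\Bigr).$$

The last product has $O(\log2n)$ factors different from 1, so it is at least $\exp(-O(\log^22n))$. Also $t\ge5^{-n}/(2n)$. Substitution in (5.4) gives the following.

**LEMMA 3.** *There is an absolute constant $c_0>0$ with this property. For every completion $B$ of $H$ and every monic $p$ of degree $n$, there is a level $\ell$ such that*

$$\|p(B)x\|\ge\eta\|x\|\quad\text{for all }x\in X_\ell,\qquad\eta=c_0^n(2+3\delta)^{-n^2/2}.$$

*The subspaces $X_\ell$ do not depend on $p$.*

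Two matters remain. GMRES polynomials are normalized at the origin, and a single $r_0$ must defeat all of them.

For the first, let $\|A\|\le T$ and consider a factor $I-A/z$ of a polynomial in (1.2). If $|z|\le2T$, then $\|(I-A/z)y\|\ge\|(A-zI)y\|/(2T)$. If $|z|>2T$, including $z=\infty$ when the degree is less than $n$, then $\|(I-A/z)y\|\ge\|y\|/2\ge\|Ay\|/(2T)$. The factors commute, so

$$\|r_n\|\ge(2T)^{-n}\min_p\|p(A)r_0\|,\tag{5.6}$$

where $p$ runs over monic polynomials of degree $n$ with zeros in $|z|\le2T$.

Now take $M=aI+sH$ with $s>0$. If $A$ is a completion of $M$, then $B=(A-aI)/s$ is a completion of $H$. Lemma 3 applies to $p(A)$ with $s^n\eta$ in place of $\eta$.

For the second matter, set $\delta=1/n$, so that $L=3n^2$, and take $d=2L(n+1)^2$. Choose unit vectors $x_\ell\in X_\ell$ successively so that the spaces $\langle x_\ell,Bx_\ell,\dots,B^nx_\ell\rangle$ are mutually orthogonal. This is possible because each choice is subject to at most $L(n+1)^2<d$ linear conditions.

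Put $r_0=\sum_\ell x_\ell$. Then $\|r_0\|^2=L+1$, and for every monic $p$ of degree $n$,

$$\|p(A)r_0\|\ge\max_\ell\|p(A)x_\ell\|\ge s^n\eta\ge(c_0e^{-3/4}s)^n\,2^{-n^2/2}.$$

Together with (5.6) for $T=\|A\|$, this proves the lower bound.

**THEOREM 4.** *There is an absolute constant $c>0$ with the following property. For every $n\ge1$ and every interval $[a,a+s]$, $s>0$, there is a real diagonal $M$ of even order $2^{O(n^2\log2n)}$, with spectrum in that interval, such that every nonsingular completion $A$ of $M$ has an $r_0\neq0$ with*

$$\|r_n\|\ge\Bigl(\frac{cs}{\|A\|}\Bigr)^n2^{-n^2/2}\,\|r_0\|.\tag{5.7}$$

To compare this with § 3, let

$$\mathcal E_n(T)=\sup_{\|M\|\le1}\ \ \inf_{\operatorname{Re}A=M,\ \|A\|\le T}\ \ \sup_{r_0\ne0}\frac{\|r_n\|}{\|r_0\|},$$

where $M$ has arbitrary order and $A$ is nonsingular. Use the interval $[-1,1]$ in Theorems 2 and 4, with $\tau=T-3$.

**COROLLARY.** *For all $n\ge1$ and $T\ge4$,*

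$$(c/T)^n\,2^{-n^2/2}\le\mathcal E_n(T)\le(32/T)^n\,2^{-n^2/2}.\tag{5.8}$$

*For fixed $T\ge4$, the least $n$ with $\mathcal E_n(T)\le\varepsilon$ is $\sqrt{2\log_2(1/\varepsilon)}+O(1)$ as $\varepsilon\to0$.*

Some restriction on $\|A\|$ is unavoidable, since one step suffices for $M+i\tau I$ when $\tau$ is large enough.

The special choice of $r_0$, however, affects only lower-order terms. Fix $a$, $s$, and $T$, and this time take $\delta=n^{-1/2}$ and $d=n^4$. Then

$$\log N=O(n^{3/2}\log n),\qquad\eta=2^{-n^2/2-O(n^{3/2})}.$$

Let $r_0$ be a standard complex Gaussian vector. By Lemma 3, each $p(A)$ in (5.6) has at least $d$ singular values that are at least $s^n\eta$. The event $\|p(A)r_0\|<s^n\eta$ then requires $d$ independent standard complex Gaussians to have modulus below 1. Its probability is at most $(2/3)^d$.

Restrict the zeros to an $h$-net of the disk $|z|\le2T$, where

$$n(3T)^{n-1}h\cdot2^n\sqrt N=\tfrac12s^n\eta.$$

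Since $\log(1/h)=O(n^2)$, this leaves $e^{O(n^3)}$ polynomials. For large $n$, all of them satisfy $\|p(A)r_0\|\ge s^n\eta$ except with probability $4^{-n}$. Markov's inequality gives $\|r_0\|\le2^n\sqrt N$ except with probability $4^{-n}$.

Moving each zero by at most $h$ changes $p(A)$ by at most $n(3T)^{n-1}h$ in norm. Outside the two exceptional events, the minimum in (5.6) is therefore at least $\frac12s^n\eta$. Dividing by $\|r_0\|$ gives our last theorem.

**THEOREM 5.** *Fix $T$ and an interval of positive length. For all large $n$ there is a real diagonal $M$ with spectrum in that interval such that, for each nonsingular completion with $\|A\|\le T$, a standard complex Gaussian $r_0$ satisfies*

$$\|r_n\|\ge2^{-n^2/2-O(n^{3/2}\log n)}\,\|r_0\|$$

*with probability at least $1-2^{-n}$. The implied constant depends only on $T$ and the interval.*

## 6. CGN, CGS, and normal matrices

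The other two iterations compared in [14] are quickly dealt with. For CGN the symmetric part forces nothing. If $T>\|M\|$, the classical completion $M+i(T^2I-M^2)^{1/2}$ is $T$ times a unitary matrix, and CGN converges in one step.

The residual of conjugate gradient squared (CGS) at step $m$ is $p(A)r_0$ with $\deg p\le2m$ and $p(0)=1$. Theorems 4 and 5 therefore apply to it with $n=2m$, for any shadow vector. They apply in the same way to every method whose residuals are normalized polynomials in $A$ applied to $r_0$. The termination in Theorem 1 carries over to CGS unless it breaks down [14, § 4]. We make no claim that CGS attains (3.3).

Finally, the speed in Theorem 2 depends on nonnormality. Let the eigenvalues $\lambda_j$ of $M$ be the $n+1$ Chebyshev extreme points in $[-1,1]$. A normal completion has eigenvalues $\lambda_j+iy_j$. For monic $p$ with zeros $z_1,\dots,z_n$, Chebyshev's alternation argument gives

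$$\max_j|p(\lambda_j+iy_j)|\ge\max_j\prod_k|\lambda_j-\operatorname{Re}z_k|\ge2^{1-n}.$$

If $r_0$ has equal components along the eigenvectors, (5.6) yields

$$\|r_n\|\ge2(n+1)^{-1/2}(4T)^{-n}\|r_0\|.$$

Among normal matrices of bounded norm, then, a symmetric part can force $\Omega(\log(1/\varepsilon))$ steps.

## 7. Conclusions

The observation in [14] that a bad symmetric part need not mean slow convergence holds for every symmetric part. Whatever its dimension, inertia, or eigenvalue distribution, a nonzero $M$ has a complex completion of comparable norm on which GMRES reduces every residual by $2^{-55}$ in ten steps.

The observation also has a definite limit. The two steps of the original examples must in general be replaced by $\lfloor\log_2N\rfloor+1$ for exact termination. At tolerance $\varepsilon$, with $\|M\|\le1$ and $\|A\|\le T$ for fixed $T\ge4$, they must be replaced by $\sqrt{2\log_2(1/\varepsilon)}+O(1)$.

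Two quantities are left undetermined. For real completions of indefinite matrices of even order we have found the order of growth but not the leading constant. We also do not know the smallest dimension in which (5.7) can hold, although Theorem 1 shows that it is at least $2^n$.
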